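\documentclass[acmsmall,nonacm]{acmart}
\usepackage{enumerate}
\def\F{\mathcal{F}}
\setcopyright{none}

\begin{document}

\title{A Short Proof of Payoff Convergence in the Data Interaction Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the data interaction game of McCamish, Ghadakchi, Termehchy, and Touri, a user and a database management system (DBMS) develop a common query language by reinforcement learning. The main theorem about this game states that the expected payoff increases on average, up to a summable error, and converges almost surely. We give a short proof of this theorem. We subtract from the payoff the reciprocals of the row sums of the players' reward matrices, and show by a one-line inequality that the result is a bounded submartingale. The proof needs {\it no} estimate of how often a query is rewarded. It treats both players at once, allows arbitrary nonnegative rewards for each of them, and bounds the total error explicitly.
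\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}
A keyword query can stand for many information needs. A DBMS may use feedback to learn which need is meant, while its user is learning which queries bring good answers. McCamish et al.~\cite{source} model this process as a signaling game with identical interests, in which the players adapt by the rule of Roth and Erev~\cite{roth}: each option is chosen with probability proportional to the reward it has accumulated. (See also \cite{sigmod,tods}.)

Their main theorem concerns the expected payoff $u(t)$ in round $t$. For a fixed user strategy and any nonnegative reward function, it states that
\[
E(u(t+1)\mid\F_t)\ \geq\ u(t)-\beta_t
\]
for a nonnegative, almost surely summable process $\{\beta_t\}$, and that $u(t)$ converges almost surely \cite[Theorem~4.3]{source}. They also let the user learn in rounds of her own, with reward $1$ for a correct interpretation and $0$ otherwise. In those rounds the inequality holds with $\beta_t=0$, and the payoff still converges \cite[Theorem~4.5 and Corollary~4.6]{source}.

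The original proof computes the drift of every entry of the DBMS strategy and substitutes it into the payoff. It splits the result into a variance and a remainder, and bounds the remainder by the inverse squares of the accumulated rewards. It then uses a conditional Borel--Cantelli lemma to show that these rewards grow fast enough, and concludes with the Robbins--Siegmund theorem~\cite{robbins}. The user's rounds require a second computation. The growth step is delicate, because it needs every query to be rewarded with a probability that stays bounded away from zero. This fails for a query that is never submitted, and it is not established for a user who adapts.

None of this machinery is needed. When a row of total weight $w$ receives a reward $\rho$, the quantity $1/w$ drops, and this drop covers the error made in the same round. A row that receives no reward makes no error, so growth rates play no role. We make the following contributions:
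\begin{itemize}
\item We prove all three results above by a single argument in Section~\ref{sec:analysis}. Its only outside ingredient is the convergence of bounded submartingales. The same argument lets {\it both} players learn from arbitrary nonnegative rewards, and it bounds $E\sum_t\beta_t$ in terms of the initial conditions.
\item We extend the proof to players who learn in the same round in Section~\ref{sec:both}. This also gives a short proof of the payoff theorem of Hu, Skyrms, and Tarr\`es~\cite[Theorem~2.1]{hu}.
\end{itemize}

\section{The Game-theoretic Framework}
\label{sec:framework}
We recall the model of \cite{source}.

\subsection{Strategies \& Payoff}
There are $m$ intents, $n$ queries, and $o$ interpretations, indexed by $i$, $j$, and $\ell$, respectively. Intent $i$ has prior probability $\pi_i$. The user strategy $U$ and the DBMS strategy $D$ are row-stochastic matrices of sizes $m\times n$ and $n\times o$. Both players earn $r_{i\ell}\geq 0$ when intent $i$ is answered by interpretation $\ell$. Their expected payoff is
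\begin{equation}\label{eq:payoff}
u_r(U,D)=\sum_{i,j,\ell}\pi_i\,U_{ij}\,D_{j\ell}\,r_{i\ell}.
\end{equation}

\subsection{Interaction \& Adaptation}
\label{sec:rule}
Let $\F_t$ be the history of the rounds before round $t$. The players adapt as follows.
\begin{enumerate}[a.]
\item The DBMS keeps an $n\times o$ reward matrix $R(t)$ and the user keeps an $m\times n$ reward matrix $S(t)$. All entries of $R(0)$ and $S(0)$ are positive.
\item With $\bar R_j$ and $\bar S_i$ denoting row sums, the strategies are
\[
D_{j\ell}(t)=R_{j\ell}(t)/\bar R_j(t),\qquad U_{ij}(t)=S_{ij}(t)/\bar S_i(t).
\]
\item Each round $t=0,1,2,\ldots$ has three steps.
\begin{enumerate}[i.]
\item One player is named the {\it learner}. The choice may depend on $\F_t$.
\item An intent $I$, a query $J$, and an interpretation $L$ are drawn. Given $\F_t$, the triple $(I,J,L)$ equals $(i,j,\ell)$ with probability $\pi_iU_{ij}(t)D_{j\ell}(t)$. The reward is $\rho=r_{IL}$.
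\item If the DBMS is the learner, it adds $\rho$ to $R_{JL}$. If the user is the learner, she adds $\rho$ to $S_{IJ}$. Nothing else changes.
\end{enumerate}
\end{enumerate}
We also allow a {\it fixed user}. In this case there is no matrix $S$, the strategy $U$ is any row-stochastic matrix, possibly with zero entries, and the DBMS is always the learner. This is the setting of \cite[Theorem~4.3]{source}. The setting of \cite[Theorem~4.5 and Corollary~4.6]{source} is the case where $r$ is the identity matrix and the user is the learner at prescribed times $t_1<t_2<\cdots$.

Dividing $r$, $R(0)$, and $S(0)$ by the same positive constant leaves the strategies unchanged and only rescales the payoff. Hence, without loss of generality, $0\leq r_{i\ell}\leq 1$ throughout.

\section{Analysis of the Learning Rule}
\label{sec:learning}
Let $u(t)=u_r(U(t),D(t))\in[0,1]$, and define
\begin{equation}\label{eq:phi}
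\Phi(t)=\sum_{j=1}^n\frac{1}{\bar R_j(t)}+\sum_{i=1}^m\frac{1}{\bar S_i(t)},
\end{equation}
where the second sum is omitted for a fixed user. Since rewards are nonnegative, $\Phi(t)$ is positive and nonincreasing. Within a round we drop the argument $t$ and mark values at time $t+1$ with a superscript~$+$.

\subsection{One Learner per Round}
\label{sec:analysis}
Table~\ref{tab:notation} gives a common notation for the two possible learners. The learner has strategy $P$ and row sums $w_c$, and it reinforces the entry in row $C$ and column $A$. The numbers $y_{ca}$ lie in $[0,1]$ and depend only on the strategy of the {\it other} player. All of $P$, $w$, and $y$ are determined by $\F_t$.

\begin{table}[ht]
\centering
\caption{Notation for the learner in a given round.}
\label{tab:notation}
\begin{tabular}{|l|l|l|}
\hline
Notation & The DBMS learns & The user learns\\
\hline
Entry $(c,a)$ & $(j,\ell)$ & $(i,j)$\\
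\hline
Reinforced entry $(C,A)$ & $(J,L)$ & $(I,J)$\\
\hline
Strategy $P_{ca}$ & $D_{j\ell}$ & $U_{ij}$\\
\hline
Row sum $w_c$ & $\bar R_j$ & $\bar S_i$\\
\hline
Value $y_{ca}$ & $\sum_i\pi_iU_{ij}r_{i\ell}$ & $\pi_i\sum_\ell D_{j\ell}r_{i\ell}$\\
\hline
\end{tabular}
\end{table}

Let $\bar y_c=\sum_aP_{ca}y_{ca}$ be the average value in row $c$. Let $g=y_{CA}-\bar y_C\in[-1,1]$ be the amount by which the reinforced entry exceeds the average of its row.

\begin{lemma}\label{lem:round}
In every round,
\begin{equation}\label{eq:round}
u^+-u=\frac{\rho g}{w_C+\rho},\qquad\text{and}\qquad
E\bigl(\rho g\,1_{\{C=c\}}\mid\F_t\bigr)\geq 0\ \text{ for every row } c.
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:payoff}, $u=\sum_c\bar y_c$. The update leaves $y$ unchanged and adds weight $\rho$ to the term $y_{CA}$ in the average $\bar y_C$. So only this average moves, and it becomes $(w_C\bar y_C+\rho y_{CA})/(w_C+\rho)$. This gives the identity.

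By step c.ii, $E(\rho\,1_{\{(C,A)=(c,a)\}}\mid\F_t)=P_{ca}y_{ca}$. Since $\sum_aP_{ca}(y_{ca}-\bar y_c)=0$, we get
\[
E\bigl(\rho g\,1_{\{C=c\}}\mid\F_t\bigr)=\sum_aP_{ca}\,y_{ca}(y_{ca}-\bar y_c)=\sum_aP_{ca}(y_{ca}-\bar y_c)^2\geq 0.\qedhere
\]
\end{proof}

We use one standard fact, a special case of Doob's convergence theorem.

\begin{theorem}[see \cite{durrett}]\label{thm:doob}
Let $\{X(t)\}$ be adapted to $\{\F_t\}$ and bounded in absolute value by a constant. If it is a submartingale, i.e., $E(X(t+1)\mid\F_t)\geq X(t)$ for all $t$, then it converges almost surely.
\end{theorem}

\begin{theorem}\label{thm:main}
Under the rule of Section~\ref{sec:rule}, with a fixed or an adapting user, $\{u(t)-\Phi(t)\}$ is a bounded submartingale. Moreover:
\begin{enumerate}[(i)]
\item $E(u(t+1)\mid\F_t)\geq u(t)-\beta_t$, where $\beta_t\geq 0$ is $\F_t$-measurable and $E\sum_t\beta_t\leq\Phi(0)$. In particular, $\sum_t\beta_t<\infty$ almost surely.
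\item $\{u(t)\}$ converges almost surely.
\item If every $r_{i\ell}$ is $0$ or $1$, then $\{u(t)\}$ is itself a submartingale.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $X=u-\Phi\in[-\Phi(0),1]$ and write $w=w_C$. By Lemma~\ref{lem:round}, and because $1\geq\rho g$,
\begin{equation}\label{eq:key}
X^+-X=\frac{\rho g}{w+\rho}+\frac1w-\frac1{w+\rho}
=\frac{\rho\,(wg+1)}{w(w+\rho)}
\ \geq\ \frac{\rho\,(wg+\rho g)}{w(w+\rho)}=\frac{\rho g}{w}.
\end{equation}
The right side is $\sum_c\rho g\,1_{\{C=c\}}/w_c$, which has nonnegative conditional expectation by Lemma~\ref{lem:round}. Thus $X$ is a bounded submartingale.

This is the inequality in (i), with $\beta_t=E(\Phi(t)-\Phi(t+1)\mid\F_t)\geq0$. The sum $\sum_tE\beta_t$ telescopes and is at most $\Phi(0)$. For (ii), $X$ converges by Theorem~\ref{thm:doob} and $\Phi$ converges by monotonicity, so $u=X+\Phi$ converges. For (iii), if $\rho\in\{0,1\}$ then $u^+-u=\rho g/(w_C+1)$, which has nonnegative conditional expectation by Lemma~\ref{lem:round}.
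\end{proof}

Parts (i) and (ii) contain Theorem~4.3 and Corollary~4.6 of \cite{source}, and part (iii) contains their Theorem~4.5. In \cite{source}, the conditioning is on the past strategies instead of the full history. To obtain that form, condition (i) and (iii) on the smaller $\sigma$-algebra. This replaces $\beta_t$ by its conditional expectation and does not change $E\sum_t\beta_t$.

The next example shows that the error term cannot be dropped for general rewards.

\begin{example}
Take one query, two equally likely intents, and two interpretations. Let $r_{11}=1$, $r_{21}=0$, $r_{12}=r_{22}=\frac25$, and $R(0)=(\frac12,\frac12)$, and let the DBMS learn. By \eqref{eq:round}, the first round changes $u$ by $\frac1{40}$, $0$, or $-\frac1{70}$, with probabilities $\frac14$, $\frac14$, and $\frac12$, respectively. The expected change is $-\frac1{1120}<0$.
\end{example}

\subsection{Simultaneous User and DBMS Adaptation}
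\label{sec:both}
The proof of the results of \cite{source} is now complete. The same function $\Phi$ also handles a case that their theorems exclude, in which both players learn from the same interaction.

\begin{theorem}\label{thm:both}
Suppose that step c.i may name both players as learners. Then Theorem~\ref{thm:main} holds with $\Phi$ replaced by $\frac32\Phi$.
\end{theorem}
\begin{proof}
Consider a round with two learners. As $u_r$ is bilinear, $u^+-u=\Delta_U+\Delta_D+\kappa$, where
\[
\Delta_U=u_r(U^+,D)-u,\qquad \Delta_D=u_r(U,D^+)-u,\qquad \kappa=u_r(U^+-U,\,D^+-D).
\]
The terms $\Delta_U$ and $\Delta_D$ are the changes that each learner would cause alone. Applying \eqref{eq:key} to each and adding, we get
\begin{equation}\label{eq:two}
E(\Delta_U+\Delta_D+\Phi-\Phi^+\mid\F_t)\geq0.
\end{equation}
Only row $I$ of $U$ and row $J$ of $D$ change. They move toward the $J$th and $L$th unit vectors by the fractions $\lambda=\rho/(\bar S_I+\rho)$ and $\mu=\rho/(\bar R_J+\rho)$, respectively. Therefore
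\[
\kappa=\lambda\mu\,\pi_I\,(1-U_{IJ})\Bigl(\rho-\sum_\ell D_{J\ell}\,r_{I\ell}\Bigr).
\]
For $w>0$ and $0\leq\rho\leq1$, we have $\bigl(\frac{\rho}{w+\rho}\bigr)^2\leq\frac{\rho}{w(w+\rho)}=\frac1w-\frac1{w+\rho}$. Hence
\[
|\kappa|\leq\lambda\mu\leq\tfrac12(\lambda^2+\mu^2)\leq\tfrac12(\Phi-\Phi^+).
\]
Together with \eqref{eq:two}, this shows that the increment of $u-\frac32\Phi$ has nonnegative conditional expectation. The same is true in a round with one learner, by \eqref{eq:key} and the monotonicity of $\Phi$. Parts (i) and (ii) follow as before.

If all rewards are $0$ or $1$, then $\Delta_U$ and $\Delta_D$ have nonnegative conditional expectations, as in the proof of Theorem~\ref{thm:main}(iii). Also, $\kappa=0$ when $\rho=0$ and $\kappa\geq0$ when $\rho=1$. This proves (iii).
\end{proof}

With a uniform prior, the identity reward matrix, $S(0)=R(0)^{T}$, and two learners in every round, part (iii) is Theorem~2.1 of \cite{hu}.

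\section{Related Work}
\label{sec:related}
\textbf{Learning in Signaling Games:}
The theorem proved in Section~\ref{sec:analysis} is due to McCamish et al.~\cite{source} in the two settings described in Section~\ref{sec:rule}. The closest earlier result is that of Hu, Skyrms, and Tarr\`es~\cite{hu}, who build on Argiento et al.~\cite{argiento}. They show, by expanding its expected increment, that the payoff is a submartingale when both players learn together from the identity reward. With such rewards, the denominator in \eqref{eq:round} can be replaced by $w_C+1$, so the main difficulty of general rewards does not arise. Kious and Tarr\`es~\cite{kious} extend that analysis to networks. The variance in Lemma~\ref{lem:round} is {\it not} new. It appears in both \cite{source} and \cite{hu}, and it is a form of Fisher's fundamental theorem of natural selection.

\textbf{Randomly Reinforced Urns:}
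For a fixed user, each row of $R$, observed when its query is submitted, is a randomly reinforced urn. The theory of these urns shows that the options with the largest mean reward take over \cite{beggs,hopkins,muliere,zhang}. This says more about the limit than our theorem does. However, the proofs rest on growth estimates, stochastic approximation, or an embedding in branching processes. They also do not directly cover an adapting user, who keeps changing the law of the reinforcements.

\textbf{Corrected Submartingales:}
Absorbing an error term into a process to restore the submartingale property is a standard device, and it underlies the theorem of Robbins and Siegmund~\cite{robbins}. Controlling errors by the reciprocal of an urn's size is also an existing idea. Aletti, May, and Secchi bound the drift of a two-color urn with equal mean reinforcements in this way \cite{aletti,aletti2}, and Zhang et al.~\cite[Lemma~4.2]{zhang} build supermartingales from reciprocals of ball counts. Our contribution is the correction \eqref{eq:phi} for the payoff of the game, together with the pathwise inequality \eqref{eq:key}. These remove the separate analysis of the error term.

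\section{Conclusion}
\label{sec:conclusion}
We showed that the payoff of the data interaction game becomes a bounded submartingale once the reciprocals of the row sums are subtracted from it. Stochastic improvement and almost sure convergence follow for all nonnegative rewards, whichever player learns in each round. Like the original theorem, this result does not identify the limit of the payoff or assert that the strategies converge.

\end{document}
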